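# Generic AC State Estimation from Outside an Attacked Area: The Number of Snapshots Needed, to Within One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyber-physical attack can disconnect lines in an area of a power grid, change its power injections through islanding, and silence its sensors. When the injections are unknown, existing recovery guarantees need either trusted phase angles inside the area or a rank condition that fails once an attacked bus has no outside neighbor. We show that under AC power flow, repeated snapshots at the boundary can replace both. We assume that measurements are noiseless, that boundary voltages can be varied slightly, and that the unknown injections stay constant meanwhile. For the lossless model with fixed voltage magnitudes, we give a Hall-type condition on the post-attack topology, with a parameter $T$. If it holds, $T+1$ snapshots determine the failed lines, injections and phase angles for almost all reactances, states and boundary values. If it fails, $T$ snapshots do not. We prove a corresponding law with losses and constant-power buses, for states reachable from no load, when every attacked bus keeps two disjoint paths to the outside. For arbitrary failures and injections, including islanding, we characterize what is recoverable in the lossless model for almost all reactances. These are identifiability results, and no polynomial-time estimator is claimed.

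**Index Terms:** State estimation, cyber-physical attack, failure localization, AC power flow, identifiability.

## I. Introduction

After a joint cyber-physical attack, the control center needs to know which lines are down, how much power each bus still injects, and what the phase angles are. Huang, He, Chaudhuri and La Porta [1] observed that islanding makes the injections unknown, and gave a linear program that localizes failures despite this.

Their program needs the phase angles inside the attacked area. These can be inferred from outside under a rank condition, but that condition almost never held in their experiments. They concluded that phasor measurement units (PMUs) must be protected, and left the AC model to future work.

We ask what can be recovered when no sensor inside the area survives and nothing is known about load shedding. Under the DC model the rank condition is unavoidable, however many measurements are taken. Under the AC model it is only the first of a sequence of conditions, one for each number of snapshots, and we determine this sequence.

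### A. Related Work

The rank condition and its interpretation as a matching are due to Soltan, Yannakakis and Zussman [2]. An AC counterpart appears in [3], and worst-case hardness in [4]. The method of [1] was developed further in [5], [6], which add ways to verify its output. These works use a single post-attack snapshot.

Coupling several AC snapshots through constant hidden loads is the idea of Bhela, Kekatos and Veeramachaneni. They treat two snapshots on radial grids in [7]. In [8] they give a sufficient matching condition for any number of snapshots, which requires every hidden bus to have a metered neighbor. Both papers assume a known topology and study local identifiability through the sparsity pattern of a Jacobian. Our conditions allow hidden buses at any depth, are necessary as well as sufficient for local recovery, and give global uniqueness with unknown link status.

Nonlinearity is known to help in continuous inverse problems [9]; see also [10] for source problems. We borrow several tools:

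- Lemma III.2 is classical in differential algebra [11].
- Lemma III.3 follows the idea, used for amoebas in [12], that rational subspaces account for every loss of dimension.
- The pole argument in Theorem IV.1 is related to the generic absence of Kuramoto solutions at infinity [13].
- Counting experiments by dimension follows Sontag [14].
- Continuation from no load is as in [15].

### B. Summary of Contributions

Under Assumption 1 below, we prove the following.

1. For the lossless model with known link status and generic reactances, a Hall-type condition gives the exact number of snapshots needed for local recovery (Theorem III.1).
2. For almost every state, one more snapshot gives global recovery, including the failed links (Theorem IV.2). This is the main result.
3. For any fixed failures and injections and almost all reactances, we characterize the recoverable part of the lossless state. It is determined by $n+1$ generic snapshots, where $n$ is the number of attacked buses (Theorem IV.3).
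4. With losses and constant-power buses, a weaker Hall-type condition is generically sharp to within one snapshot. This requires states reachable from no load, and two disjoint paths from each attacked bus to the outside (Theorem V.1).

**Roadmap.** Section II sets up the problem. Sections III and IV treat the lossless model, and Section V the model with losses. Section VI evaluates the conditions on examples, and Section VII concludes. Supporting proofs are in the appendix.

## II. Problem Formulation

### A. Power Grid Model

The grid is a connected simple graph $G=(V,E)$ with arbitrarily oriented links. For $e=(u,v)$, write $\nabla_ex=x_u-x_v$. Link $e$ has a known reactance $r_e>0$, and $b_e=1/r_e$.

In the *lossless model*, the flow on $e$ is

$$f_e=b_e\sin\nabla_e\theta\ \text{ if $e$ is operational},\qquad f_e=0\ \text{ if $e$ has failed}.$$

The injection at a bus is its net outflow. Angles are taken modulo $2\pi$, and we require $\cos\nabla_e\theta>0$ on operational links. Replacing the sine by its argument gives the DC model of [1].

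### B. Attack Model

The adversary blocks all reports from an induced subgraph $H=(V_H,E_H)$ with $n$ buses and disconnects any set $F\subseteq E_H$. The post-attack injections $p\in\mathbb R^{V_H}$ are unknown and need not follow any policy.

The *terminals* $O$ are the outside buses adjacent to $H$, and $k=|O|$. The *ties* between $H$ and $O$ do not fail. Let $G_F$ be the graph on $V_H\cup O$ formed by the ties and $E_H\setminus F$. For $A\subseteq V_H$, let $N(A)$ be the set of buses outside $A$ that are adjacent to $A$ in $G_F$.

A bus is *cut off* if it has no path to $O$ in $G_F$. Such buses cannot affect outside measurements. We therefore drop their equations and treat their links as failed.

### C. State Estimation Problem

Let $D$ be the incidence matrix of $H$ together with its ties. A *solution* is an angle vector satisfying

$$(Df)_H=p,\qquad \theta_O=\varphi. \tag{1}$$

We call $\varphi$ the *probe*. The corresponding *snapshot* is $(\varphi,y)$, where $y=(Df)_O$ is the power sent into $H$. Both are measured outside $H$.

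**Assumption 1.** Snapshots are exact. The probe can be varied in a small open box, and $F$ and $p$ stay constant while it varies.

A *hypothesis* is a pair $(\tilde F,\tilde p)$. An *explanation* of several snapshots is a hypothesis together with one solution reproducing each snapshot.

**Goal.** We seek the number of snapshots after which the true explanation is the only one. The answer is governed by the following condition on $G_F$:

$$|A|\le |N(A)\cap O|+(T-1)\big(|N(A)|-1\big)\quad\text{for all nonempty }A\subseteq V_H. \tag{$C_T$}$$

It excludes cut-off buses. For $T=1$ it is Hall's condition for matching $V_H$ into $O$, which is the generic form of the rank condition in [1], [2].

**Notation.** For positive weights $c$ on the links of $G_F$, let $L=L(c)$ be the weighted Laplacian. Its block $L_{H|H}$ is positive definite. A vector $h$ is *harmonic* if $(Lh)_H=0$. Equivalently, $h=P(c)h_O$, where

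$$P_O=I,\qquad P_H=-L_{H|H}^{-1}L_{H|O}.$$

Each row $P_v$ sums to one.

The Jacobian of $\theta\mapsto Df$ is $L(c)$ with $c_e=b_e\cos\nabla_e\theta$. Hence every solution extends to an analytic function $\theta(\varphi,p)$ on a product of small boxes $\Omega\times\mathcal P$, with

$$\frac{\partial\theta}{\partial\varphi}=P(c),\qquad \frac{\partial y}{\partial p}=-P_H(c)^{\mathsf T}. \tag{2}$$

For fixed $p$, we call $\theta(\cdot)$ a *branch* and $y(\cdot)$ its *response*. A solution is *regular* if its weights $c_e$ are algebraically independent over $\mathbb Q$. A branch is regular if it contains a regular solution.

In half-angle tangent coordinates, (1) is a rational system, so each $z_v=e^{i\theta_v}$ is an algebraic function. We use two facts from [16]:

- A semialgebraic subset of $\mathbb R^m$ is null exactly when its dimension is below $m$.
- For a semialgebraic map, the points with $j$-dimensional fiber form a semialgebraic set. If this set is nonempty, its preimage has dimension larger by $j$.

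**Definition II.1.** A *core bus* is a terminal, or a bus with two paths in $G_F$ to distinct terminals that share only their starting bus. The *core* is the subgraph of $G_F$ induced by the core buses. A *pocket* is a component of the remaining buses that is not cut off.

The next two lemmas are proved in the appendix.

**Lemma II.1.**

1. Each pocket has exactly one neighbor, a core bus called its *anchor*. Its buses have the same row of $P$ as the anchor.
2. If a set $B$ of buses has $r$ vertex-disjoint paths to $O$, then $P_B(c)$ has rank at least $r$ for algebraically independent $c$.
3. For such $c$, the rows of any two distinct core buses are linearly independent.

The *lumped injection* at a core bus is the sum of $p$ over the pockets anchored there, plus its own injection if it is attacked.

**Lemma II.2.** Fix any $F$, $p$ and $\varphi$. For almost every $b$, all solutions of (1) are regular.

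## III. Recovery of Phase Angles and Active Powers

In this section $F$ is known and no bus is cut off. We first record the obstruction in the DC model.

**Lemma III.1.** Under the DC model, if $L(b)_{O|H}$ lacks full column rank, then no number of snapshots determines $p$.

*Proof.* Take $g\ne0$ with $g_O=0$ and $(L(b)g)_O=0$. Add $g$ to every angle vector, and add $(L(b)g)_H\neq0$ to $p$. No snapshot changes. ∎

In the lossless model, given probes $\Phi=(\varphi^1,\dots,\varphi^T)$, put $Y(p)=(y(\varphi^t,p))_{t\le T}$. If its Jacobian has rank $n$, the injections and angles are locally determined.

**Theorem III.1.**

1. If $(C_T)$ fails, the Jacobian of $Y$ has rank below $n$ for all $p$ and $\Phi$.
2. If $(C_T)$ holds and the branch is regular, the rank is $n$ for almost every $\Phi\in\Omega^T$.

The proof rests on one feature of the AC model: linear relations among the angles that persist along a branch are generated by relations with integer coefficients. This follows from the next lemma (see proof in appendix).

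**Lemma III.2.** Let $\gamma,z_1,\dots,z_r$ be complex-valued analytic algebraic functions on a connected open subset of $\mathbb R^m$, with each $z_j$ nowhere zero. Suppose that

$$\sum_j\lambda_j\frac{dz_j}{z_j}=d\gamma,\qquad\lambda\in\mathbb C^r.$$

Then $\gamma$ is constant, and $\lambda$ is a linear combination of integer vectors $\nu$ for which $\prod_jz_j^{\nu_j}$ is constant.

Call a subspace *rational* if it is spanned by integer vectors. We regard $\mathbb R^{V_H}$ as a subspace of $\mathbb R^{V_H\cup O}$. Let $\rho_c(R)$ be the rank of $P(c)^{\mathsf T}$ on a subspace $R$, and let $\rho(R)$ be its maximum along the branch.

**Lemma III.3.** Suppose that along a branch the Jacobian of $Y$ has rank below $n$ for every $\Phi\in\Omega^T$. Then some rational $R\subseteq\mathbb R^{V_H}$ satisfies $\dim R>T\rho(R)$.

*Proof.* By (2), the kernel of the Jacobian is

$$K(\Phi)=\{\sigma:\ \sigma^{\mathsf T}d\theta_H=0\text{ at each }\varphi^t\}.$$

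Its dimension is minimal on an open set $\Omega^*\subseteq\Omega^T$ of full measure. On $\Omega^*$, containment of $K(\Phi)$ in a fixed subspace is expressed by the vanishing of minors that are analytic on $\Omega^T$. It therefore holds either throughout $\Omega^*$ or on a null set.

Let $R$ be the smallest rational subspace containing $K(\Phi)$ throughout $\Omega^*$. There are countably many rational subspaces, so we can choose $\Phi\in\Omega^*$ such that:

- every rational subspace containing $K(\Phi)$ contains $R$;
- each $\varphi^t$ attains $\rho(R)$.

Let the rows of an integer matrix $M$ form a basis of $R$, and put

$$\Sigma(\Phi)=\sum_tM\theta_H(\varphi^t).$$

The left kernel of $d\Sigma$ corresponds to $K$ under $M^{\mathsf T}$. Thus $\Sigma$ has constant rank $\dim R-\dim K(\Phi)$ near $\Phi$. Locally its image is a manifold whose normal spaces are these left kernels. Hence $K$ is constant on the local fiber $X$ of $\Sigma$ through $\Phi$.

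Consequently, every $\sigma\in K(\Phi)$ makes each function $\sigma^{\mathsf T}\theta_H(\varphi^t)$ constant on $X$. Since $M$ is integral, $X$ is a level set of algebraic functions, so it has a local algebraic parametrization. By Lemma III.2, the vectors $\sigma$ with this constancy property form a rational subspace. That subspace must contain $R$.

So each summand of $\Sigma$ is separately constant on $X$. The kernel of $d\Sigma$ at $\Phi$ is then the product of the kernels of the $T$ summands, and the rank of $d\Sigma$ is $T\rho(R)$. This gives $\dim R=T\rho(R)+\dim K(\Phi)>T\rho(R)$. ∎

We next turn such a subspace into a set of buses.

**Lemma III.4.** If $c$ is algebraically independent and some rational $R\subseteq\mathbb R^{V_H}$ satisfies $\dim R>T\rho_c(R)$, then $(C_T)$ fails.

*Proof.* For a rational $S\subseteq\mathbb R^{V_H\cup O}$, define

$$\mathcal H_S=\{h\text{ harmonic}:h\perp S\},\qquad \mathcal G_S=\{g:g_O=0,\ Lg\in S\}.$$

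The orthogonal complement of the harmonic vectors is $\{Lg:g_O=0\}$. Hence

$$\dim\mathcal H_S=k-\rho_c(S),\qquad\dim\mathcal G_S=\dim S-\rho_c(S). \tag{3}$$

We claim that on every operational link,

$$\nabla_eg\cdot\nabla_eh=0\qquad(g\in\mathcal G_S,\ h\in\mathcal H_S). \tag{4}$$

By algebraic independence, $\rho_c(S)$ is maximal at $c$ and so locally constant. Thus $h$ extends to a smooth family $h(c)\in\mathcal H_S(c)$. Differentiating $g^{\mathsf T}L(c)h(c)=0$ in $c_e$, with $g$ fixed, gives

$$\nabla_eg\,\nabla_eh+(Lg)^{\mathsf T}\frac{\partial h}{\partial c_e}=0.$$

The last term vanishes because $Lg\in S$ and $h(c)\perp S$. This proves (4).

Let $E_0$ be the set of operational links on which $\nabla_eh=0$ for all $h\in\mathcal H_R$. Let $A$ be the set of attacked buses whose operational links all lie in $E_0$. Let $S$ be spanned by the incidence vectors of $E_0$, so that $\mathcal H_R\subseteq\mathcal H_S$.

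If $v\in V_H\setminus A$, some $h\in\mathcal H_R$ differs between $v$ and a neighbor. By harmonicity, there is then a path from $v$ to $O$ on which $h$ strictly increases. By (4), every $g$ in $\mathcal G_R$ or $\mathcal G_S$ is constant on this path, so $g_v=0$. Conversely, every $g$ supported on $A$ lies in $\mathcal G_S$. Hence $\dim\mathcal G_S=|A|$.

Let $C_j$ be the components of $(V_H\cup O,E_0)$, and put $A_j=A\cap C_j$. Then $N(A_j)\subseteq C_j\setminus A$, and (3) gives

$$\rho_c(R)\ge\rho_c(S)=\sum_j\big(|C_j\setminus A|-1\big)\ge\sum_{A_j\ne\emptyset}\big(|N(A_j)|-1\big). \tag{5}$$

Since $R$ vanishes on $O$, we have $\mathcal G_R\subseteq\ker L_{O|A}$. This matrix is block diagonal with one block for each $A_j$, and its nonzero entries are algebraically independent. By the deficiency form of Hall's theorem [17], block $j$ has nullity

$$d_j=\max_{A'\subseteq A_j}\big(|A'|-|N(A')\cap O|\big).$$

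By (3), $\sum_jd_j>(T-1)\rho_c(R)$. By (5), some nonempty $A_j$ therefore satisfies

$$d_j>(T-1)\big(|N(A_j)|-1\big)\ge0.$$

Let $A'$ attain $d_j$. It is nonempty. Comparing its value with that of $A_j$ gives

$$|A_j\setminus A'|\le|N(A_j)\cap O|-|N(A')\cap O|.$$

Every attacked bus in $N(A')$ lies in $N(A_j)$ or in $A_j\setminus A'$. Hence $|N(A')|\le|N(A_j)|$, and $A'$ violates $(C_T)$. ∎

*Proof of Theorem III.1.* For part 2, Lemmas III.3 and III.4, together with $\rho\ge\rho_c$, give one $\Phi$ of rank $n$. Analyticity then gives almost every $\Phi$.

For part 1, let $A$ violate $(C_T)$, and let $L^t$ be the Laplacian at snapshot $t$. We seek $g^1,\dots,g^T$ supported on $A$ with

$$L^1g^1=\dots=L^Tg^T,\qquad(L^1g^1)_O=0.$$

Each $L^tg^t$ is supported on $A\cup N(A)$ and sums to zero. So there are $T|A|$ unknowns and at most

$$(T-1)\big(|A|+|N(A)|-1\big)+|N(A)\cap O|<T|A|$$

independent equations. A nonzero solution gives the nonzero kernel vector $(L^1g^1)_H$. ∎

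## IV. Localizing Failed Links with Unknown Active Powers and Phase Angles

### A. Solution

The estimator draws probes independently from a density on a small box and returns any explanation of the resulting snapshots. For each $\tilde F$, this is a system of polynomial equations and inequalities. Quantifier elimination [16] can find an explanation and decide whether it is unique, although not efficiently.

### B. Analysis

#### 1) Equal responses

We first compare two attacks with the same response. The next theorem places no condition on their injections, which may be chosen with full knowledge of the reactances.

**Theorem IV.1.** Let $b$ be algebraically independent over $\mathbb Q$. Suppose branches of $(F,p)$ and $(\tilde F,\tilde p)$ have the same response on a box. Then $f_e-\tilde f_e$ is constant for every link $e$. It is zero whenever either flow is nonconstant.

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb C$ by all $z_v$ and $\tilde z_v$. It is a finite extension of $\mathbb C(z_O)$. Put $\gamma_e=\cos\nabla_e\theta$ on operational links and $\gamma_e=0$ otherwise, and define $\tilde\gamma_e$ likewise.

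*Step 1: $\gamma_e-\tilde\gamma_e$ is constant.* By algebraic independence, there is a derivation $\partial_e$ of $\mathbb C$ with $\partial_eb_e=1$ and $\partial_eb_l=0$ for $l\ne e$. Extend it by $\partial_ez_O=0$, and then uniquely to $\mathbb K$. It commutes with differentiation in $\varphi$, because each commutator is a derivation that vanishes on $\mathbb C(z_O)$.

Put $\eta_v=\partial_ez_v/(iz_v)$. Then $\eta_O=0$ and $\partial_e(d\theta_v)=d\eta_v$. With $C=\sum_lb_l\gamma_l$, flow conservation gives

$$y^{\mathsf T}d\varphi=-dC-p^{\mathsf T}d\theta_H,$$

$$\partial_eC=\gamma_e-\sum_lf_l\nabla_l\eta=\gamma_e-p^{\mathsf T}\eta_H.$$

Apply $\partial_e$ to the first identity. The terms in $\eta$ cancel, leaving

$$\partial_e(y^{\mathsf T}d\varphi)=-d\gamma_e-(\partial_ep)^{\mathsf T}d\theta_H.$$

The left side is the same for both branches, so

$$d(\gamma_e-\tilde\gamma_e)=(\partial_e\tilde p)^{\mathsf T}d\tilde\theta_H-(\partial_ep)^{\mathsf T}d\theta_H.$$

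The coefficients on the right are complex constants. By Lemma III.2, $\kappa_e=\gamma_e-\tilde\gamma_e$ is constant. In particular, a link with nonconstant flow in either branch is operational in both.

*Step 2: $x=f-\tilde f$ is constant.* Suppose not. Then some $x_e$ has a pole along a prime divisor of a smooth projective model of $\mathbb K$. Restrict to a small disc that crosses this divisor transversally at a general point. Our functions become Laurent series in a variable $t$.

Let $m\ge1$ be the largest pole order among the $x_e$. Let $\xi_e$ be the coefficient of $t^{-m}$ in $x_e$, and let $Q$ be the support of $\xi$. Since $Dx$ is constant, $D\xi=0$.

For $e=(u,v)\in Q$, put $w_e=z_u/z_v$ and $\tilde w_e=\tilde z_u/\tilde z_v$. Then

$$w_e-\tilde w_e=\kappa_e+ix_e/b_e,\qquad w_e^{-1}-\tilde w_e^{-1}=\kappa_e-ix_e/b_e. \tag{6}$$

Dividing these equations shows that $w_e\tilde w_e\to1$ as $t\to0$. So one of $w_e,\tilde w_e$ has a pole and the other has a zero. For some sign $\epsilon_e=\pm1$,

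$$w_e\sim\big(\epsilon_e\,i\,\xi_e\,t^{-m}/b_e\big)^{\epsilon_e}.$$

Every integer vector $\mu$ supported on $Q$ with $D\mu=0$ satisfies $\prod_ew_e^{\mu_e}=1$. Fix $l\in Q$. Comparing orders, and applying $\partial_l$ logarithmically to the leading coefficient, gives

$$\sum_{e\in Q}\epsilon_e\mu_e=0,\qquad \sum_{e\in Q}\epsilon_e\mu_e\frac{\partial_l\xi_e}{\xi_e}=\frac{\epsilon_l\mu_l}{b_l}. \tag{7}$$

By linearity, (7) holds for all complex $\mu$ supported on $Q$ with $D\mu=0$. Both $\xi$ and $\partial_l\xi$ are such vectors. Take $\mu=\partial_l\xi$ in the first equation and $\mu=\xi$ in the second. This gives $\xi_l=0$, a contradiction.

*Step 3.* If the flow on $e$ is nonconstant, (6) holds for $e$, and Step 2 shows that $w_e-\tilde w_e$ is a constant $\lambda$. For real probes, $w_e$ takes infinitely many values lying on both the unit circle and its translate by $\lambda$. Hence $\lambda=0$ and $f_e=\tilde f_e$. ∎

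**Corollary IV.1.** Let $b$ be algebraically independent. Suppose a branch has the same response as a regular branch on some box. Then the two have the same core, core angles and lumped injections. Conversely, these data determine the response.

*Proof.* The equations of a pocket are invariant under rotating it together with its anchor, and their solutions are isolated once the anchor angle is fixed. So a pocket rotates rigidly and its flows are constant. This proves the converse.

On the regular branch, (2) and Lemma II.1 show that $\theta_u-\theta_v$ is nonconstant for any two distinct core buses. By analyticity, this holds on every smaller box. Thus exactly the core links have nonconstant flows.

By Theorem IV.1, these links are operational in the other branch and carry the same flows. Every core bus reaches $O$ through core links, so its angle is also the same.

All other operational links of the other branch have constant angle differences. Therefore:

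$(*)$ *No path of these other links joins two distinct core buses of the regular branch.*

By $(*)$, there are no additional links between these core buses. Also, all paths from any remaining bus to $O$ first meet them at one and the same bus. Hence the two cores coincide. The lumped injections are determined by the core flows and $y$. ∎

#### 2) Main results

Fix the true branch and a hypothesis. Call a probe *accidental* for the hypothesis if it has a solution there with the true value of $y$, whose response does not equal the true response on any neighborhood.

The accidental probes form a null set. Indeed, countably many branches cover the solutions of the hypothesis. On each, the difference of the responses is analytic, so it vanishes either identically or on a null set.

**Theorem IV.2.** Fix $G$, $H$, $F$ and $T\ge1$ in the lossless model.

1. Suppose $(C_T)$ holds. For almost every pair of reactance vector and post-attack angle vector, there is a box $\Omega$ around the terminal angles such that almost every $T+1$ probes in $\Omega$ yield snapshots with exactly one explanation.
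2. Suppose $(C_T)$ fails. Then either a bus is cut off, or for every $b$, every $T$ probes and almost every $p$, the snapshots have a continuum of explanations.

*Proof.* For part 2, the analytic map $Y$ has locally constant rank at almost every $p$. This rank is below $n$ by Theorem III.1, so the fiber has positive dimension.

For part 1, every fixed $\theta$ is regular for almost every $b$. By Fubini's theorem, we may fix an algebraically independent $b$ for which almost every $\theta$ is regular. Cover the states by countably many charts $\Omega\times\mathcal P$, and work in one. By Theorem III.1, $Y$ is an immersion at $p$ for almost every $(\Phi,p)\in\Omega^T\times\mathcal P$.

Fix $\Phi$. The hypotheses, together with their solutions at these probes, form a semialgebraic set of dimension at most $n$, because solutions are isolated. The data vectors with infinitely many explanations therefore form a set of dimension below $n$. Its preimage under $Y$ is null wherever $Y$ is an immersion. So for almost every $(\Phi,p)$, the first $T$ snapshots have finitely many explanations.

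Almost every last probe is accidental for none of these finitely many hypotheses. Every explanation of all $T+1$ snapshots then has the true response near the last probe. By Corollary IV.1, it has the true core, the true lumped injections, and the true core angles at that probe.

Now apply $(C_T)$ to the set of all buses anchored at one core bus. This set is empty unless the anchor is a terminal, in which case it has at most one bus. So each non-core bus hangs alone from a terminal by a tie, which cannot fail. Any further operational link at such a bus would contradict $(*)$.

Hence $\tilde F=F$. The lumped injections then give $\tilde p=p$, and the tie flows give the remaining angles. Any probe can play the role of the last one, so the angles are correct in every snapshot. ∎

Thus, if $T^*$ is the least $T$ satisfying $(C_T)$, generic complete recovery takes $T^*$ or $T^*+1$ snapshots.

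The next theorem covers all topologies, including islands. It also covers special injections such as fully shed loads.

**Theorem IV.3.** Fix any $F$, $p$ and operating probe $\varphi^0$. For almost every $b$, the following holds for each branch through $\varphi^0$. For almost every $n+1$ probes in its box, every explanation has the true core, core angles and lumped injections. In particular, it gives the correct status of every link between core buses.

*Proof.* By Lemma II.2, we may assume that the branch is regular and $b$ is algebraically independent. Put $T=n+1$.

For each $\tilde F$, consider the pairs $(\tilde p,\Phi)$ in which all $T$ probes are accidental. They form a semialgebraic set of dimension at most

$$n+T(k-1)<Tk.$$

Its projection to $\Omega^T$ is null. So for almost every $\Phi$, every explanation has the true response near at least one probe. Corollary IV.1 gives the core and the lumped injections.

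At any probe, the core angles of the explanation extend to a solution of the true hypothesis by attaching the true pockets. This solution has the same $y$. Almost surely no probe is accidental for the true hypothesis, so Corollary IV.1 shows that these angles are correct. ∎

By the converse in Corollary IV.1, further probes in the box reveal nothing more.

#### 3) Small measurement errors

**Corollary IV.2.** In the setting of Theorem IV.2(1), restrict attention to solutions with $\cos\nabla_e\theta\ge\delta$ on operational links, for some $\delta>0$ that the true solutions satisfy. There are $\varepsilon_0,C>0$ such that any candidate matching all values of $y$ within $\varepsilon\le\varepsilon_0$ has the true $F$. Its injections and angles are within $C\varepsilon$ of the truth.

*Proof.* The candidates form a compact set. The mismatch is continuous on this set and vanishes only at the truth. Near the truth, $Y$ is an immersion. ∎

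The constants depend on the instance and the probes, and we do not bound them.

## V. Localizing Failed Links with Losses and Variable Voltages

Now let link $e$ have a known complex admittance $a_e$, with no shunts, and let bus $v$ have a complex voltage $z_v\ne0$. Each attacked bus keeps a constant unknown complex injection

$$s_v=z_v\,\overline{(L(a)z)_v}.$$

The probe is $z_O$, and a snapshot also records the terminal currents $J=(L(a)z)_O$.

We consider only solutions whose Jacobian in $z_H$ is nonsingular. A solution is *operable* if it is the endpoint of a continuous path of such solutions, with injections $\tau s$ for $0\le\tau\le1$ and fixed $z_O$. Operability is an open condition. An operable solution is unique, because its path starts from the unique no-load solution.

The relevant graph condition becomes

$$|A|\le|N(A)\cap O|+(T-1)|N(A)|\quad\text{for all }A\subseteq V_H. \tag{$C'_T$}$$

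The term $-1$ has disappeared because the total power entering a set now varies with the probe. The case $A=V_H$ is the necessary count noted in [8].

The following two lemmas replace Theorem III.1 and Corollary IV.1 (see proofs in appendix).

**Lemma V.1.** Suppose every attacked bus is a core bus, and consider the map $s\mapsto(J^1,\dots,J^T)$. If $(C'_T)$ fails, its real rank is always below $2n$. If $(C'_T)$ holds, its rank is $2n$ for almost every $(a,z)$ and almost every $T$ probes near $z_O$.

**Lemma V.2.** Let $a$ be algebraically independent over $\mathbb Q$. Two operable branches with the same response on a box have the same core and the same lumped injections.

**Theorem V.1.** In the model with losses, restrict true states and explanations to operable solutions.

1. Suppose every attacked bus is a core bus and $(C'_T)$ holds. For almost every $(a,z)$, almost every $T+1$ probes near $z_O$ yield snapshots with exactly one explanation.
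2. Suppose every attacked bus is a core bus and $(C'_T)$ fails. For any $T$ probes and almost every $s$, there is a continuum of explanations.
3. For algebraically independent $a$ and any $F$ and $s$, almost every $2n+1$ probes near $z_O$ determine the core and the lumped injections.

*Proof.* Part 2 follows from Lemma V.1 and the constant rank theorem.

For parts 1 and 3, apply the dimension counts of Theorems IV.2 and IV.3 to all nonsingular solutions. There are now $2n$ real injection parameters, and Lemma V.1 supplies the immersion in part 1. As before, every explanation has the true response near some probe. Lemma V.2 then gives part 3.

In part 1, the common core contains every bus. Hence $\tilde F=F$ and $\tilde s=s$. The voltages agree because operable solutions are unique. ∎

## VI. Evaluation on Model Topologies

We evaluate the conditions exactly and report no simulations. Both conditions can be tested in polynomial time by submodular minimization [17]. They ask that

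$$|N(A)\cap O|+(T-1)|A\cup N(A)|-T|A|$$

be at least $T-1$, respectively $0$, on nonempty sets $A$.

**Branching areas.** Suppose $G_F$ is a forest in which every attacked bus has degree at least three. At least $2|A|+1$ links touch a nonempty set $A$, and they form a forest on $A\cup N(A)$. So $|N(A)|\ge|A|+2$, and $(C_2)$ holds. Three snapshots generically recover the whole state, at any size and depth. The rank condition fails as soon as one bus has no tie.

**Lattice areas.** Suppose $G_F$ is an $\ell\times\ell$ block of the square lattice with its ties. A set $A$ meets at least $\sqrt{|A|}$ rows or at least $\sqrt{|A|}$ columns, so $|N(A)|\ge2\sqrt{|A|}$. Together with the count for $A=V_H$, this gives $\ell/4\le T^*\le\ell+1$.

**Chains.** Suppose $n\ge2$ buses lie in series between two terminals. Every nonempty $A$ has $|N(A)|\ge2$ and $|A|-|N(A)\cap O|\le n-2$, with equality in both for $A=V_H$. The least $T$ is therefore $n-1$ without losses and $\lceil n/2\rceil$ with them. So the count $n+1$ in Theorem IV.3 is within two of optimal in the worst case.

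## VII. Conclusion

The need for a matching, or for trusted sensors inside the attacked area, is a property of the DC model and of single snapshots. Under Assumption 1 and the stated genericity conditions, a Hall-type condition gives the number of AC snapshots needed for complete recovery, to within one.

Three questions remain open here: an efficient estimator, quantitative tolerance to noise, and the sharp count with losses when pockets or voltage-controlled buses are present.

## Appendix: Additional Proofs

**Proof of Lemma II.1.** *Part 1.* Let $v$ be neither core nor cut off. By Menger's theorem, some bus $x\ne v$ meets every path from $v$ to $O$. Choose $x$ so that the component $U$ of $v$ in $G_F-x$ is largest. All buses of $U$ are non-core.

Suppose $x$ were non-core. Then a bus $x'\ne x$ would separate it from $O$. A simple path from $x$ to $O$ avoids $U$, so $x'\notin U$. Then $x'$ would give a larger component, a contradiction. So $U$ is the pocket of $v$, and $x$ is its only neighbor. By the maximum principle, harmonic vectors are constant on $U\cup\{x\}$.

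*Part 2.* Shorten each path so that it ends at its first terminal. Give weight $1$ to the links of the paths and weight $\varepsilon$ to all others.

The indicator of one path has energy $\sum_ec_e(\nabla_eh)^2=O(\varepsilon)$. The harmonic vector with the same terminal values has no larger energy. It therefore tends to $1$ on that path and to $0$ on the others. So an $r\times r$ submatrix of $P_B$ tends to the identity. Its determinant is a nonzero rational function of $c$ over $\mathbb Q$.

*Part 3.* A core bus other than $x$ has a path to $O$ that avoids $x$. So no single bus separates two core buses from $O$. Apply Menger's theorem and part 2. ∎

These are statements about rational functions, so they also hold for algebraically independent complex weights.

**Proof of Lemma II.2.** Consider the pairs $(c,\theta)$, with $c>0$ and positive cosines, that satisfy (1) for $f_e=c_e\tan\nabla_e\theta$. The Jacobian in $\theta_H$ is positive definite. So these pairs form a manifold on which $c$ is a local coordinate system.

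The pairs with algebraically dependent $c$ form a null subset. The map given by $b_e=c_e/\cos\nabla_e\theta$ is smooth, and its target has the same dimension. It therefore sends this subset to a null set. ∎

**Proof of Lemma III.2.** The coordinates and the given functions generate the function field of a smooth complex projective variety. The assumed identity holds between rational differential forms on this variety.

Along any prime divisor, $dz_j/z_j$ has at most a simple pole, with integer residue $\operatorname{ord}z_j$. A pole of $\gamma$ would give $d\gamma$ a pole of order at least two. Hence $\gamma$ has no poles and is constant.

Taking residues now gives $\sum_j\lambda_j\operatorname{ord}z_j=0$ along every divisor. This linear system has integer coefficients, so its solution space is spanned by integer vectors $\nu$. For each of them, $\prod_jz_j^{\nu_j}$ has no poles and is constant. ∎

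**Proof of Lemma V.1.** *Necessity.* Let $A$ violate $(C'_T)$, and perturb the voltages on $A$ separately in each snapshot. This gives $2T|A|$ real unknowns. Require the first-order injection changes to agree across snapshots, and the terminal currents to stay fixed. This imposes at most

$$2(T-1)\big(|A|+|N(A)\setminus O|\big)+2T|N(A)\cap O|<2T|A|$$

equations. By nonsingularity, a nonzero solution has a nonzero injection change, which lies in the kernel.

*Sufficiency, Step 1: reduction to one complex point.* Replace $\bar a,\bar z,\bar s,\bar J$ by independent variables $a^*,z^*,s^*,J^*$. The equations become

$$z_v^*(L(a)z)_v=s_v^*,\qquad z_v(L(a^*)z^*)_v=s_v.$$

Near a nonsingular base point $(a,a^*,z,z^*)$, each $2n\times2n$ minor of the measurement Jacobian is holomorphic in the probes. Its Taylor coefficients are rational functions of the base point.

A nonzero holomorphic function is nonzero almost everywhere on the physical locus, where starred variables are the conjugates. It therefore suffices to find one complex base point with arbitrarily close probes that give rank $2n$.

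*Step 2: the no-load point.* Take $z=z^*=\mathbf 1$ and positive real $a,a^*$. Write $P=P(a)$ and $P^*=P(a^*)$. With zero injections, a probe gives $z=Pz_O$ and $z^*=P^*z_O^*$. The linearization splits into two blocks:

$$\delta J=-P_H^{\mathsf T}\operatorname{diag}(1/z_H^*)\,\delta s^*,\qquad \delta J^*=-P_H^{*\mathsf T}\operatorname{diag}(1/z_H)\,\delta s.$$

The blocks depend on separate probe variables. By symmetry, it suffices to show that the first block can have rank $n$ for generic $a,a^*$.

Use the probes $z_O^{*t}=\mathbf 1-\zeta_t\omega$, with small distinct nonzero $\zeta_t$, and put $u=P^*\omega$. Up to sign, the column of bus $v$ is

$$P_v^{\mathsf T}\otimes\big((1-\zeta_tu_v)^{-1}\big)_{t\le T}.$$

Multiply this column by $\prod_t(1-\zeta_tu_v)$. The $T$ resulting polynomials in $u_v$ form a basis of the polynomials of degree below $T$. So the block has the same rank as the matrix with columns

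$$P_v^{\mathsf T}\otimes(1,u_v,\dots,u_v^{T-1}). \tag{8}$$

*Step 3: $u_H$ may be taken generic.* All buses are core buses. By Lemma II.1, generic $a^*$ and $\omega$ give $\nabla_eu\ne0$ on every operational link. We have

$$\frac{\partial u_H}{\partial a_e^*}=-L(a^*)_{H|H}^{-1}D_{H|e}\,\nabla_eu.$$

These vectors span $\mathbb R^n$ because no bus is cut off. So $u_H$ ranges over an open set while $P$ stays fixed.

*Step 4: the rank of (8).* Let $B\subseteq V_H$, and let $X$ be a smallest set of buses meeting all paths from $B$ to $O$. Let $A$ be the set reachable from $B\setminus X$ in $G_F-X$. Then $A\subseteq V_H$ and $N(A)\subseteq X$. By $(C'_T)$, Menger's theorem and Lemma II.1,

$$|B|\le|A|+|X\setminus O|\le T|X|\le T\operatorname{rank}P_B.$$

The matroid partition theorem [17] states that a finite family of vectors splits into $T$ independent sets if every subfamily has size at most $T$ times its rank. So $V_H$ splits into sets $B_0,\dots,B_{T-1}$, each with independent rows of $P$.

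Choose $O_t\subseteq O$ such that $P_{B_t|O_t}$ is square and invertible. In (8), keep the rows indexed by $O_t$ in the block of degree $t$. Expand the resulting determinant by these blocks. Different ordered partitions of $V_H$ give different monomials in $u$. Our partition has coefficient $\pm\prod_t\det P_{B_t|O_t}\ne0$. So (8) has rank $n$ for generic $u_H$. ∎

**Proof of Lemma V.2.** By operability and the implicit function theorem, both responses extend analytically in $(z_O,\tau)$ to a smaller box times an interval containing $[0,1]$.

Scaling voltages by $\sqrt\tau$ scales powers by $\tau$. So for $\tau$ near $1$,

$$J(z_O,\tau s)=\sqrt\tau\,J(z_O/\sqrt\tau,s).$$

The two extensions therefore agree near $\tau=1$, and hence everywhere. At $\tau=0$ we have the expansion

$$J=\Lambda z_O-\tau\sum_vP_v^{\mathsf T}\,\overline{\left(\frac{s_v}{P_vz_O}\right)}+O(\tau^2),\qquad\Lambda=P^{\mathsf T}L(a)P. \tag{9}$$

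Thus $\Lambda=\tilde\Lambda$. By algebraic independence, this is an identity of rational functions of $a$. For an operational link $e=(u,v)$,

$$\frac{\partial\Lambda}{\partial a_e}=(P_u-P_v)^{\mathsf T}(P_u-P_v),$$

and for a failed link the derivative is zero. By Lemma II.1, it is nonzero exactly for core links. So the two cores coincide, and so do the rows of $P$ on them.

Now sum the entries of the first-order term in (9), conjugate, and group buses by anchor. Writing $q,\tilde q$ for the lumped injections, we obtain

$$\sum_{x\text{ core}}\frac{q_x-\tilde q_x}{P_xz_O}=0$$

on an open set. By Lemma II.1, the linear forms $P_xz_O$ are pairwise non-proportional. Their reciprocals have distinct poles and are therefore linearly independent. Hence $q=\tilde q$. ∎
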